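# A Short Proof of the Inconsistency of Kernel Regression with Berkson Errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Perera and Schucany expanded the mean and variance of the Priestley-Chao estimator when equally spaced predictors carry small Berkson errors. We obtain both expansions from one Taylor formula, applied first to the mean function and then to the square of its increment. The proof concerns an interior point, a Riemann integrable second-order kernel on $[-1,1]$, and independent, identically distributed measurement errors. It needs two derivatives at that point and, for a mean function of at most linear growth, only two error moments. It also identifies the discretization term in the bias, originally recorded as $O(n^{-1})$. For a fixed positive error variance this term is eventually absorbed by the other remainders, and the original statement follows. When the error variance is zero or shrinks with $n$, the original remainder can be wrong, and we determine when it is right.

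**Key Words:** errors in variables, Priestley-Chao estimator, small-error expansion

## 1. Introduction

Suppose that an experimenter selects settings $X_1,\ldots,X_n$ in $[0,1]$, with $X_{i+1}-X_i=1/n$, and that the apparatus delivers slightly different values $t_1,\ldots,t_n$. The responses then follow the model of Berkson (1950),

$$Y_i=m(t_i)+\epsilon_i,\qquad X_i=t_i+\sigma_v v_i. \tag{1.1}$$

All the $v_i$ and $\epsilon_i$ are independent with mean zero, $E(\epsilon_i^2)=\sigma_\epsilon^2$, and the $v_i$ share a fixed distribution with variance one. The estimator of Priestley and Chao (1972), with kernel $K$ and bandwidth $h$, ignores the difference between $X_i$ and $t_i$:

$$\hat m(x)=\sum_{i=1}^n w_iY_i,\qquad w_i=\frac{K(u_i)}{nh},\qquad u_i=\frac{x-X_i}{h}. \tag{1.2}$$

The main theorem of Perera and Schucany (Technical Report 278, Theorem 1) says that, for small $\sigma_v$, this estimator has an extra bias of about $\frac12\sigma_v^2m''(x)$, while its variance remains of order $(nh)^{-1}$. Their proof expands $m$ about every design point. This produces four sums, each of which is replaced by an integral and analyzed separately. The variance is found by squaring a random Taylor expansion, using $E(v_i^3)=0$ and a finite fourth moment.

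Later work treats (1.1) as an ordinary regression with mean function $\gamma(s)=E\,m(s-\sigma_vv_1)$; see Proksch, Bissantz and Holzmann (2020). To reach the theorem that way, one must establish the regularity of $\gamma$ and of the variance function, prove the error-free expansions uniformly in $\sigma_v$, and then expand again in $\sigma_v$. Expansions in the error variance are themselves familiar from Chesher (1991) and Carroll and Hall (2004). Rahman and Taskin (2026, Lemma 1) prove one for Gaussian errors by dominated convergence.

We treat smoothing and measurement error as a single displacement, $t_i-x$, and expand only at $x$. One remainder estimate then serves for both the mean and the variance, and the only sums left involve the kernel alone. The ingredients are classical. Averaging a Taylor polynomial and its remainder is the method of Voronovskaya (1932) for Bernstein polynomials. Reading off a variance by applying a second-order formula to a square is the *carré du champ* device of diffusion theory (Bakry, Gentil and Ledoux, 2014). Our contribution is their use to shorten this proof, together with a correction to one remainder.

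Section 2 gives the assumptions and the calculation for a quadratic. Section 3 states the theorem, and Section 4 examines the discretization term. The proofs are in the Appendix.

## 2. Berkson Models

Fix $x\in(0,1)$, let $0\le\sigma_v\le1$, and let $h=h_n\to0$ with $nh\to\infty$. We use two conditions.

**(K)** The kernel is Riemann integrable and vanishes outside $[-1,1]$, with $\int K(u)\,du=1$ and $\int uK(u)\,du=0$. Write $k_2=\int u^2K(u)\,du$ and $Q=\int K^2(u)\,du$.

**(M)** The function $m$ is measurable on the line and twice differentiable at $x$. For some $p\ge1$ and $C<\infty$, $|m(t)|\le C(1+|t|)^p$ for all $t$, and $E|v_1|^{2p}<\infty$.

The interior point, the support of $K$, the convergence of Riemann sums and the common distribution of the $v_i$ are all used in the proof of Perera and Schucany. They assume $m\in C^2[0,1]$ and leave $m$ unspecified elsewhere. Every such function, with any bounded measurable extension, satisfies (M) with $p=1$, so no extra moment is needed. The case $p=2$ covers a bounded second derivative on the whole line, given the fourth moment that they use.

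For $h<\min(x,1-x)$, the $u_i$ include all points in $[-1,1]$ of a lattice with spacing $1/(nh)$. Put $S_j=\sum_i w_iu_i^j$. By the definition of the Riemann integral,

$$S_0\to1,\quad S_1\to0,\quad S_2\to k_2,\quad nh\sum_i w_i^2\to Q,\quad \sum_i|w_i|\to\int|K|. \tag{2.1}$$

The displacement $t_i-x=-hu_i-\sigma_vv_i$ has mean $-hu_i$ and second moment $h^2u_i^2+\sigma_v^2$. Every quadratic polynomial $f$ therefore satisfies

$$E f(t_i)=f(x)-hu_if'(x)+\tfrac12\left(h^2u_i^2+\sigma_v^2\right)f''(x). \tag{2.2}$$

The smoothing bias and the measurement error bias are thus the two parts of one second moment. It remains only to show that (2.2) is nearly true for other functions.

## 3. Inconsistency of the Kernel Estimator

Since there are two small parameters, we fix the meaning of the remainders. The terms $o(1)$ and $o(h^2)$ refer to $n\to\infty$ and are uniform in $\sigma_v$. A term $o(\sigma_v^2)$ is bounded in absolute value, for large $n$, by $\sigma_v^2\{a_n+b(\sigma_v)\}$. Here $a_n\to0$ does not depend on $\sigma_v$, and $b$ is a bounded function, not depending on $n$, with $b(s)\to0$ as $s\to0$.

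Define the discretization term

$$G_n=(S_0-1)\,m(x)-hS_1\,m'(x).$$

This is the error that (1.2) would make on exact observations of the tangent line at $x$. It does not involve $\sigma_v$, and it tends to zero by (2.1).

**Theorem 1.** *Under the assumptions of Section 2,*

$$E(\hat m(x))=m(x)+\frac{\sigma_v^2}{2}m''(x)+\frac{k_2h^2}{2}m''(x)+o(h^2)+o(\sigma_v^2)+G_n \tag{3.1}$$

*and*

$$\operatorname{Var}(\hat m(x))=\frac1{nh}\left\{Q\left(\sigma_v^2m'(x)^2+\sigma_\epsilon^2\right)+o(1)+o(\sigma_v^2)\right\}. \tag{3.2}$$

*If $m''(x)\ne0$, then for every sufficiently small fixed $\sigma_v>0$, $\hat m(x)$ does not converge to $m(x)$ in probability.*

Formula (3.2) implies the variance formula of Perera and Schucany. It is sharper, because their $o(\sigma_v^2)$ is not divided by $nh$.

Their formula for the mean is

$$E(\hat m(x))=m(x)+\frac{\sigma_v^2}{2}m''(x)+\frac{k_2h^2}{2}m''(x)+o(h^2)+o(\sigma_v^2)+O(n^{-1}). \tag{3.3}$$

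Inconsistency concerns a fixed $\sigma_v>0$ with $n\to\infty$. In that setting $|G_n|\le\sigma_v^3$ for all $n$ beyond a threshold depending on $\sigma_v$. Hence $G_n$ joins the $o(\sigma_v^2)$ term, and (3.1) gives (3.3) with no further assumption.

## 4. The Discretization Term

One may also read (3.3) as a claim about $\sigma_v=0$, or about sequences in which $\sigma_v\to0$ as $n\to\infty$. By (3.1), it then holds if and only if

$$G_n=o(h^2+\sigma_v^2)+O(n^{-1}). \tag{4.1}$$

Condition (4.1) can fail, so (3.3) is not true in that generality. The next result shows that it does hold for the usual kernels and bandwidths. This result is not needed for Theorem 1.

**Theorem 2.** *Suppose that the assumptions of Section 2 hold.*

*(a) If $K$ has bounded variation, then $G_n=(S_0-1)m(x)+O(n^{-1})=O((nh)^{-1})$. Thus (3.3) holds uniformly in $\sigma_v$ when $nh^3\to\infty$.*

*(b) If $K$ is, on the whole line, an indefinite integral of a function $K'$ of bounded variation, then $G_n=O((nh)^{-2})+O(n^{-1})$. Thus (3.3) holds uniformly in $\sigma_v$ when $nh^2$ is bounded away from zero.*

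*(c) Neither bandwidth condition can be omitted, even for constant $m$.*

Part (a) includes the uniform kernel with $h$ of order $n^{-1/5}$. Part (b) includes the Epanechnikov kernel at both bandwidth orders studied by Perera and Schucany, $n^{-1/3}$ and $n^{-1/5}$. The proof uses standard error bounds for the midpoint rule. Bandwidth-dependent discretization terms are known for related estimators; see Proksch, Bissantz and Holzmann (2020, Lemma 5).

## 5. Conclusions

Both the bias and the variance follow from the first two moments of $t_i-x$. Expanding at $x$ removes the integral approximations involving $m$, the continuity arguments for its derivatives, and the appeal to error-free kernel theory. The third-moment condition disappears, and so does the fourth moment when $m$ grows at most linearly. We have not treated boundary points, or the second theorem of Perera and Schucany on bandwidth choice and bias correction.

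## 6. Appendix

### 6.1 Proof of Theorem 1

Put $\tau=\max(h,\sigma_v)$, and take $n$ large enough that $h<\min(x,1-x)$. Only indices with $|u_i|\le1$ contribute to (1.2), and we consider only these.

*The expansion.* Let $f$ be measurable, twice differentiable at $x$, and bounded in absolute value by a multiple of $(1+|t|)^{2p}$. We claim that

$$E f(t_i)=f(x)-hu_if'(x)+\tfrac12\left(h^2u_i^2+\sigma_v^2\right)f''(x)+o(\tau^2), \tag{6.1}$$

with a bound on the remainder that depends on $i,n,h,\sigma_v$ only through $\tau$.

Let $P$ be the quadratic Taylor polynomial of $f$ at $x$, and set

$$\rho(r)=\sup_{|t-x|\le r}|f(t)-P(t)|.$$

Taylor's theorem gives $\rho(r)=o(r^2)$ as $r\to0$. With the growth bound, this gives $\rho(r)\le C_1(r^2+r^{2p})$ for all $r\ge0$. Now (2.2) is exact for $P$, and $|t_i-x|\le\tau(1+|v_i|)$. So the remainder in (6.1) is at most $E\rho(\tau Z)$ in absolute value, where $Z=1+|v_1|$. The ratio $\rho(\tau Z)/\tau^2$ tends to zero with $\tau$, and for $\tau\le1$ it is at most the integrable variable $2C_1Z^{2p}$. Dominated convergence proves (6.1).

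Since $\tau$ equals either $h$ or $\sigma_v$, a remainder of this kind is $o(h^2)+o(\sigma_v^2)$ in the sense of Section 3.

*The mean.* Take $f=m$ in (6.1), multiply by $w_i$ and add. As $\sum|w_i|$ is bounded,

$$E(\hat m(x))=S_0m(x)-hS_1m'(x)+\tfrac12\left(h^2S_2+\sigma_v^2S_0\right)m''(x)+o(\tau^2).$$

The first two terms equal $m(x)+G_n$. Since $S_2\to k_2$ and $S_0\to1$, this is (3.1).

*The variance.* Take $f(t)=\{m(t)-m(x)\}^2$, for which $f(x)=f'(x)=0$ and $f''(x)=2m'(x)^2$. Then (6.1) reads

$$E\left[\{m(t_i)-m(x)\}^2\right]=\left(h^2u_i^2+\sigma_v^2\right)m'(x)^2+o(\tau^2).$$

The case $f=m$ gave $E\{m(t_i)-m(x)\}=-hu_im'(x)+O(\tau^2)$, whose square is $h^2u_i^2m'(x)^2+O(\tau^3)$. Subtracting this square and adding the variance of $\epsilon_i$ yields

$$\operatorname{Var}(Y_i)=\sigma_v^2m'(x)^2+\sigma_\epsilon^2+o(\tau^2).$$

The $Y_i$ are independent and $\sum w_i^2=\{Q+o(1)\}/(nh)$, so (3.2) follows.

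*Inconsistency.* If $m''(x)\neq0$ and $\sigma_v>0$ is fixed and small enough, (3.1) shows that the absolute bias eventually exceeds $\sigma_v^2|m''(x)|/4$. By (3.2) and Chebyshev's inequality, $\hat m(x)-E(\hat m(x))\to0$ in probability. Hence $\hat m(x)$ does not converge in probability to $m(x)$. ∎

### 6.2 Proof of Theorem 2

Put $\delta=1/(nh)$. Extend the $u_i$ to the full lattice of spacing $\delta$, which for large $n$ adds only zero terms to $S_0$ and $S_1$. Let $J_i$ be the interval of length $\delta$ centered at $u_i$, and let $V_i(g)$ be the variation of a function $g$ on $J_i$.

(a) For $g$ of bounded variation,

$$\left|\int_{J_i}g(u)\,du-\delta g(u_i)\right|\le\delta V_i(g).$$

Summing over $i$ with $g(u)=K(u)$ and $g(u)=uK(u)$ gives $S_0-1=O(\delta)$ and $hS_1=O(h\delta)=O(n^{-1})$. If $nh^3\to\infty$, then $\delta=o(h^2)$.

(b) Such a kernel has bounded variation, so (a) applies. In addition,

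$$\left|\int_{J_i}K(u)\,du-\delta K(u_i)\right|=\left|\int_0^{\delta/2}\!\int_0^s\{K'(u_i+r)-K'(u_i-r)\}\,dr\,ds\right|\le\frac{\delta^2}{8}V_i(K').$$

Summing gives $S_0-1=O(\delta^2)$. If $nh^2$ is bounded away from zero, then $\delta^2=O(n^{-1})$.

(c) Take $m\equiv1$, $x=1/2$, $X_i=i/n$ and $0\le\sigma_v\le h$. Let $n=k^3$, with $k\to\infty$ through even integers. The bias is exactly $S_0-1$. When $N=nh$ is an integer, the $u_i$ in $[-1,1]$ are the points $j/N$ with $|j|\le N$.

For $K=\frac12I_{[-1,1]}$ and $h=k^{-1}$, we have $N=k^2$ and

$$S_0-1=\frac{2N+1}{2N}-1=\frac{h^2}{2}.$$

Since $n^{-1}=h^3$, formula (3.3) would make this bias $o(h^2)$.

For $K(u)=\frac34(1-u^2)I_{[-1,1]}(u)$ and $h=k^{-2}$, we have $N=k$ and

$$S_0-1=\frac3{4N}\sum_{j=-N}^N\left(1-\frac{j^2}{N^2}\right)-1=-\frac1{4N^2}=-\frac h4.$$

Since $n^{-1}=h^{3/2}$, formula (3.3) would make this bias $o(h)$. Thus (3.3) fails in both cases. ∎

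## References

Bakry, D., Gentil, I. and Ledoux, M. (2014), *Analysis and Geometry of Markov Diffusion Operators*, Cham: Springer.

Berkson, J. (1950), Are There Two Regressions?, *Journal of the American Statistical Association*, 45, 164-180.

Carroll, R.J. and Hall, P. (2004), Low Order Approximations in Deconvolution and Regression with Errors in Variables, *Journal of the Royal Statistical Society*, Ser. B, 66, 31-46.

Chesher, A. (1991), The Effect of Measurement Error, *Biometrika*, 78, 451-462.

Perera, N.D. and Schucany, W.R. (n.d.), Nonparametric Regression with Measurement Error, Technical Report SMU/DS/TR-278, Department of Statistical Science, Southern Methodist University.

Priestley, M.B. and Chao, M.T. (1972), Non-Parametric Function Fitting, *Journal of the Royal Statistical Society*, Ser. B, 34, 385-392.

Proksch, K., Bissantz, N. and Holzmann, H. (2020), Simultaneous Inference for Berkson Errors-in-Variables Regression under Fixed Design, arXiv:2009.00936.

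Rahman, R. and Taskin, F. (2026), Gaussian Process Prediction under Gaussian Input Error: A First-Order Criterion for Local Improvement, arXiv:2611.38973.

Voronovskaya, E. (1932), Détermination de la forme asymptotique d'approximation des fonctions par les polynômes de M. Bernstein, *Doklady Akademii Nauk SSSR*, Ser. A, 79-85.
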